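# A Sharp Limit on the Convergence of Linear Backpropagation: One Example per Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear backpropagation (LinBP) omits the activation derivatives from the backward pass. Li *et al.* [1] showed that it can train a single neuron faster than backpropagation (BP), and reported similar behavior in deep networks. This paper determines how far fast convergence can extend. Let $M$ be the number of input and hidden units. At any depth, with more than $M$ generically labeled examples and from almost every initialization, LinBP cannot approach a smooth zero-loss point with summable error. In particular it cannot converge linearly. Both the threshold and the rate are sharp: with $L$ hidden layers, $M-L$ examples can be fitted linearly, and the rate $1/t$ occurs above the threshold. With $d$ inputs and one hidden layer of $n$ neurons, the threshold is $n+d$ up to one, against $nd$ for BP. For such networks with random initialization, centered output, and random labels, we also prove that full-batch LinBP retains almost all of its initial loss forever once the examples outnumber the units by a logarithmic factor.

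## 1 Introduction

Deep neural networks (DNNs) routinely fit training sets with many more examples than they have neurons. They can do so because they have far more weights than neurons, and BP adjusts those weights in many independent ways.

LinBP was introduced by Guo *et al.* [2] for transfer attacks. Li *et al.* [1] proposed it for model training as well. For a one-layer teacher-student model with Gaussian data, their Theorem 2 uses expected gradients to show that LinBP stays at least as close to the teacher as BP, under a restriction on the learning rate. Their experiments on DNNs show an early advantage that later fades. Whether LinBP can match the convergence of BP once there is a hidden layer was left unresolved.

In this paper, we show that the answer depends on whether the examples outnumber the *units*. Above that threshold, linear convergence to a smooth zero-loss point has probability zero, whatever the depth, the inputs, and the density of the initialization (Theorem 1). In a random two-layer network we identify what happens instead: LinBP stops at the least-squares fit on the units it started with, while BP with the same hyper-parameters can reach zero loss (Theorem 2). Explicit constructions show that the threshold is tight up to the depth (Theorem 3) and that the rate is tight (Theorem 4).

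Section 2 fixes notation and recalls earlier work. Section 3 states the lower bounds, Section 4 gives the matching constructions, and Section 5 concludes. All proofs are in the appendices.

## 2 Background and Preliminary Knowledge

### 2.1 Model Training

We consider networks with input dimension $n_0=d$, hidden widths $n_1,\dots,n_L$, and $q$ outputs:
$$h_0(x)=x,\qquad h_l(x)=\sigma(W_lh_{l-1}(x)),\qquad f_\theta(x)=W_{L+1}h_L(x).$$
The vector $\theta\in\mathbb R^P$ collects the weights. The number of units is
$$M=d+n_1+\dots+n_L .$$
Given examples $(x_i,y_i)_{i\le N}$, the residuals are $r_i=f_\theta(x_i)-y_i$ and the loss is $\frac12\sum_i\|r_i\|^2$. A point with zero loss is an *interpolator*. Training visits a fixed list of mini-batches cyclically, with full-batch training as a special case.

### 2.2 Linear Backpropagation

On a mini-batch $S$, the training rule of [1, Section 2.3] is
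$$W_l\leftarrow W_l-\eta\,B_l\sum_{i\in S}r_i\,h_{l-1}(x_i)^T,\qquad B_l=(W_{L+1}\cdots W_{l+1})^T,\tag{1}$$
for $l=1,\dots,L+1$, where $B_{L+1}=I_q$. Unlike its counterpart in BP, the matrix $B_l$ is the same for all examples. For a single neuron, skipping the derivative gives GLMtron [3]. Convotron [4] extends that guarantee to one convolutional filter.

### 2.3 Memorization

Two-layer networks can represent arbitrary labels on a number of generic inputs proportional to their number of weights [5], [6]. Suitably initialized gradient descent attains this up to logarithmic factors [7], and related results hold for deep networks [8]. We know of no corresponding result for LinBP.

## 3 Theoretical Analyses

Eq. (1) is the straight-through estimator [9] with the identity as surrogate. The closest negative result is due to Yin *et al.* [10]. For a two-layer convolutional model with binary activations, they showed that this estimator fails to vanish at certain spurious local minimizers. Our obstruction concerns global minimizers, where it does vanish. For learning with random feedback weights, the role of activation derivatives is examined in [11], and rank collapse in [12].

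Our starting point is to view Eq. (1) as a control system with few inputs. Brockett's obstruction [13] shows that such driftless systems cannot be stabilized by smooth static feedback. M'Closkey and Murray [14] showed that exponential stabilization requires non-Lipschitz feedback. Those results exclude stability on a whole neighborhood of the target. For training, we need to exclude every set of initial points of positive measure, including sets attracted to degenerate interpolators.

### 3.1 Theoretical Analyses for Networks of Any Depth

**Lemma 1.** *Let $z$ be an interpolator near which the network is smooth, and let $\Phi$ be any composition of LinBP steps. Then $\Phi(z)=z$ and $\operatorname{rank}(D\Phi(z)-I)\le qM$.*

For generic labels, the interpolators have codimension $qN$. Hence if $N>M$, some neutral directions of $D\Phi(z)$ point out of the set of interpolators. The usual measure-zero argument for gradient descent [15] needs an expanding direction, which may not exist here. The next lemma shows that a surplus neutral direction suffices to exclude fast convergence.

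**Lemma 2.** *Let $\Phi:\mathbb R^P\to\mathbb R^P$ be a $C^2$ map under which preimages of null sets are null. Let $Z$ be a closed set of fixed points contained in a $p$-dimensional $C^1$ submanifold. Suppose that $\dim\ker(D\Phi(z)-I)>p$ for all $z\in Z$. Then*
$$\Big\{\theta:\ \sum_t\|\Phi^t(\theta)-z\|<\infty\ \text{ for some }z\in Z\Big\}$$
*has Lebesgue measure zero.*

For ReLU, the *activation pattern* records which neurons are active on which training inputs.

**Theorem 1.** *Let $\sigma$ be real analytic, and fix any architecture, any inputs with $N>M$, and any list of mini-batches. For almost every choice of labels, all but finitely many learning rates $\eta$, and almost every initialization $\theta^{(0)}$, the following holds. If the LinBP iterates converge to an interpolator $\theta^{(\infty)}$, then*
$$\sum_{t}\|\theta^{(t)}-\theta^{(\infty)}\|=\infty .\tag{2}$$
*The same is true for ReLU along every run whose activation pattern is eventually periodic. This includes every run for which no pre-activation vanishes at $\theta^{(\infty)}$.*

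Thus the error in the weights cannot be $O(t^{-1-\epsilon})$ for any $\epsilon>0$. The analytic case includes tanh, softplus, and SiLU. The learning rate need not be small, and the weights may travel arbitrarily far.

For a sense of scale, a bias-free network with the layer sizes of the MNIST perceptron in [1] has $414{,}600$ weights and ten outputs. A parameter count allows about $41{,}000$ examples, whereas $M=1{,}484$.

### 3.2 Theoretical Analyses for Random Two-Layer Networks

Theorem 1 does not say how much loss remains. We answer this for the ReLU network $f_\theta(x)=v^T\sigma(Wx)$ with $n$ hidden neurons, training both layers.

The inputs are independent $N(0,I_d)$ vectors. The initial rows of $W$ are independent and uniform on the unit sphere, and initially $v_j=\pm n^{-1/2}$. As in [16], we center the model at initialization. That is, the vector
$$F^{(t)}=\big(f_{\theta^{(t)}}(x_i)-f_{\theta^{(0)}}(x_i)\big)_{i\le N}$$
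is trained toward a target $\xi\in\mathbb R^N$. Write $\|\xi\|_N^2=\frac1N\sum_i\xi_i^2$. Each of the $M=n+d$ units has a vector of initial values on the training set, and $\Pi$ denotes the orthogonal projection onto their span.

**Theorem 2.** *Let $d\to\infty$ with $n\asymp d$ and $d\log d\le N\le d^{O(1)}$. There are constants $c,C>0$ such that, with probability $1-o(1)$, the following holds for full-batch training, simultaneously for all targets with $\|\xi\|_N\le1$, all learning rates $0\le\eta_s\le c/(Nd)$, and all $t$.*

*(a) If $\rho:=\|\Pi\xi\|_N\le c$, then LinBP satisfies*
$$\|F^{(t)}-\Pi\xi\|_N\le\Big(e^{-cN\sum_{s<t}\eta_s}+C\rho^{1/3}+o(1)\Big)\rho .$$

*(b) If $N\le d^2/(\log d)^C$ and $\|\xi\|_N\le c(d/N)^2$, then BP satisfies*
$$\|F^{(t)}-\xi\|_N\le e^{-cd\sum_{s<t}\eta_s}\|\xi\|_N .$$

Part (b) is a standard consequence of the kernel bound in [7], included for comparison.

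For independent uniform signs $\xi_i=\pm\tau$ with $\tau\le1$, we have $\rho^2=(1+o(1))\tau^2M/N$. So LinBP *never* brings the loss below $1-o(1)$ times its initial value. When $N$ and $\tau$ are in the range of (b), BP drives the loss to zero from the same point with the same constant learning rate.

The failure also occurs for simple teachers. Suppose $\xi$ is generated by the four-neuron teacher $|e_1^Tx|-|e_2^Tx|$, which the student can match up to $O(n^{-1/2})$ by changing four neurons. Then $\rho=o(1)$, and LinBP again retains almost all of its loss. Both values of $\rho$ are verified in Appendix C.

### 3.3 Discussions about the Assumptions

Our results concern the rule in Eq. (1), which skips all activation derivatives. If some are kept, the backward signal depends on the example, and Lemma 1 no longer applies.

Theorem 1 does not cover random reshuffling, momentum, or decaying learning rates. For ReLU, it also leaves out runs that converge to a kink while switching aperiodically. Theorem 2(a) places no restriction on switching, and its learning rates may be chosen adaptively.

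## 4 Matching Constructions

In this section $\sigma$ is ReLU and $q=1$. All limit points have nonzero pre-activations, so they are of the kind treated in Theorem 1.

### 4.1 The Threshold

**Theorem 3.** *Let $d,n_1,\dots,n_L\ge2$. Suppose the inputs lie in an open half-space through the origin, and any $d$ or fewer of them are linearly independent. In each of the following cases there is a nonempty open set of pairs $(y,\theta^{(0)})$ for which full-batch training converges linearly to an interpolator, for every sufficiently small $\eta$:*

*(a) training uses LinBP and $N\le M-L$;*

*(b) training uses BP and $N\le dn_1$.*

Together with Theorem 1, this places the threshold of LinBP between $M-L$ and $M$. For one hidden layer, it is $n+d-1$ or $n+d$, while BP reaches $nd$. The constructions adapt the sorting and grouping ideas of [5], [6], [17].

### 4.2 The Rate

**Theorem 4.** *Take $L=1$, $d=3$, $n_1=2$, and the inputs $\pm e_1,\pm e_2,\pm e_3$, so that $N=6>M=5$. Give $e_i$ the label $y_i^+>0$ and $-e_i$ the label $y_i^->0$, where $y_2^+y_3^-\ne y_3^+y_2^-$. Use two mini-batches: $\{e_1\}$ and the other five inputs. For every sufficiently small $\eta$, there is a nonempty open set of initializations from which LinBP converges to an interpolator with*
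$$\|\theta^{(t)}-\theta^{(\infty)}\|=\Theta(1/t).$$

Hence Eq. (2) cannot be strengthened to non-convergence, and the exponent $1$ is optimal. Along the slow direction, the two steps of an epoch cancel to first order. Their second-order remainder moves the weights in a direction unavailable to a single step. Periodic feedback evades Brockett's obstruction by a similar mechanism [18].

## 5 Conclusion

We have located the point at which fast training with LinBP ends. Linear convergence to a smooth interpolator is possible with up to about one example per unit, and has probability zero beyond that for generic labels. BP can continue to quadratically many examples. Past the threshold, mini-batch LinBP may converge at the rate $1/t$, while full-batch LinBP on a centered random two-layer network stops at the regression on its initial units.

## Appendix A: Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1.** All residuals vanish at $z$, so each step fixes $z$. When the increment in Eq. (1) is differentiated at $z$, only the terms that differentiate a residual survive. Its derivative therefore has range in
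$$\mathcal D(z)=\big\{(B_l(z)U_l)_{l\le L+1}:\ U_l\in\mathbb R^{q\times n_{l-1}}\big\},$$
a space of dimension at most $qM$ that depends only on the weights. The derivative of each step induces the identity on $\mathbb R^P/\mathcal D(z)$, and so does their product. ∎

**Proof of Lemma 2.** We combine the classical graph transform [19] with a volume estimate.

Let $Z_j$ consist of the $z\in Z$ at which $D\Phi(z)$ has exactly $j$ eigenvalues of modulus at least $1$, counted with multiplicity. Only $j>p$ occurs. Fix $z_0\in Z_j$. Choose linear coordinates $(a,b)\in\mathbb R^j\times\mathbb R^{P-j}$ in which
$$D\Phi(z_0)=\operatorname{diag}(A,B),\qquad \sigma_{\min}(A)\ge\alpha,\qquad \|B\|\le\beta,\qquad 0<\beta<\alpha<1 .$$
If $j=P$, the coordinate $b$ is absent. Choose $\epsilon>0$ with $\beta+2\epsilon<\alpha-2\epsilon$, and put $\kappa=(\beta+2\epsilon)/(\alpha-2\epsilon)$. Let $U$ be a closed ball around $z_0$ on which $\|D\Phi-D\Phi(z_0)\|\le\epsilon$.

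*Step 1: cones.* Suppose two points of $U$ differ by $(\Delta a,\Delta b)$ with $\|\Delta b\|\le\|\Delta a\|$. Integrating $D\Phi$ along the segment between them shows that their images satisfy
$$\|\Delta b'\|\le(\beta+2\epsilon)\|\Delta a\|\le(\alpha-2\epsilon)\|\Delta a\|\le\|\Delta a'\|.\tag{3}$$

*Step 2: tangent planes.* Let $A_{ik}$ be the blocks of $D\Phi(\theta)$ for $\theta\in U$. For $\|S\|\le1$ define
$$\Gamma_\theta(S)=(A_{21}+A_{22}S)(A_{11}+A_{12}S)^{-1},\qquad \mathcal J(\theta,S)=|\det(A_{11}+A_{12}S)| .$$
Then $\|\Gamma_\theta(S)\|\le\kappa$, and both $\Gamma$ and $\log\mathcal J$ are Lipschitz in $(\theta,S)$. The identity
$$\Gamma_\theta(S)-\Gamma_\theta(S')=(A_{22}-\Gamma_\theta(S')A_{12})(S-S')(A_{11}+A_{12}S)^{-1}$$
shows that $\Gamma_\theta$ is a $\kappa$-contraction. Let $S_\theta$ be its fixed point.

The matrix $D\Phi(\theta)$ is similar to a block triangular matrix with diagonal blocks $A_{11}+A_{12}S_\theta$ and $A_{22}-S_\theta A_{12}$. The second block has norm at most $\beta+2\epsilon<1$. For $z\in Z_j\cap U$, all $j$ eigenvalues of the first block must therefore have modulus at least $1$. Hence
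$$\mathcal J(z,S_z)\ge1.\tag{4}$$

*Step 3: volumes.* For an integer $K$, let $\Omega_{U,K}$ be the Borel set of points whose orbit stays in $U$ and satisfies $\sum_t\|\Phi^t(\theta)-z\|\le K$ for some $z\in Z_j\cap U$. Suppose it has positive measure. By Fubini's theorem, some slice $G=\{a:(a,b_0)\in\Omega_{U,K}\}$ has positive $j$-dimensional volume. By Egorov's theorem, we may shrink $G$ so that its orbits approach $Z\cap U$ uniformly.

Let $g_t(a)$ be the first coordinate block of $\theta_t=\Phi^t(a,b_0)$. By Eq. (3), $g_t$ is injective on $G$. The chain rule gives
$$|\det Dg_t(a)|=\prod_{s<t}\mathcal J(\theta_s,S_s),\qquad S_0=0,\quad S_{s+1}=\Gamma_{\theta_s}(S_s).$$
If $z$ is the limit of the orbit, then
$$\|S_{s+1}-S_z\|\le\kappa\|S_s-S_z\|+C\|\theta_s-z\|.$$
So $\sum_s\|S_s-S_z\|\le C'(1+K)$. Eq. (4) and the Lipschitz property of $\log\mathcal J$ now give $|\det Dg_t|\ge c>0$ on $G$, uniformly in $t$. The area formula yields $\operatorname{vol}g_t(G)\ge c\operatorname{vol}G$.

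On the other hand, the sets $g_t(G)$ lie in shrinking neighborhoods of the projection of $Z\cap U$ to $\mathbb R^j$. That projection is compact, and it is null because $p<j$. Thus $\operatorname{vol}g_t(G)\to0$, a contradiction. Hence $\Omega_{U,K}$ is null.

Finally, the interiors of countably many such balls cover each $Z_j$. Every point of the set in the lemma has an iterate in one of the resulting countably many null sets $\Omega_{U,K}$. Their preimages under iterates of $\Phi$ are null. ∎

## Appendix B: Proof of Theorem 1

Suppose first that $\sigma$ is analytic. By Sard's theorem, almost every label vector is a regular value of $\theta\mapsto(f_\theta(x_i))_{i\le N}$. The set $Z$ of interpolators is then empty or a closed submanifold of dimension $P-qN$.

Each step has the form $\theta\mapsto\theta-\eta G_S(\theta)$ with $G_S$ analytic. The determinant $\det(I-\eta DG_S(0))$ is a nonzero polynomial in $\eta$. Outside its finitely many roots, the Jacobian determinant of the step is a nonzero analytic function of $\theta$. The step is then a local diffeomorphism off a null set, so preimages of null sets are null.

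Let $\Phi$ be one epoch. Lemma 1 gives
$$\dim\ker(D\Phi(z)-I)\ge P-qM>P-qN\qquad(z\in Z),$$
and Lemma 2 proves the claim.

For ReLU, each activation pattern defines a polynomial network, in which every ReLU on every input is replaced by multiplication with its fixed gate. There are finitely many patterns. Choose labels that are regular values for all of them, and exclude all their exceptional learning rates. A ReLU step agrees at each point with one of these polynomial steps, so it also has null preimages of null sets.

Fix a periodic sequence of patterns whose period is a whole number of epochs. Let $\Phi$ be the composition of the corresponding polynomial steps over one period. Let $Z$ be the set of common interpolators of the polynomial networks in the sequence. It is closed and lies in a submanifold of dimension $P-qN$. The proof of Lemma 1 applies unchanged, since $\mathcal D(z)$ does not depend on the gates. Lemma 2 therefore gives a null set for this sequence.

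Suppose a ReLU run eventually follows this sequence and converges to an interpolator with summable error. By continuity, its limit lies in $Z$. Some iterate of the run thus lies in the null set just obtained. Taking preimages and a union over the countably many periodic sequences finishes the proof. ∎

## Appendix C: Proof of Theorem 2

Let $X$ have rows $x_i^T/\sqrt N$. Divide $\xi$ and $F^{(t)}$ by $\sqrt N$, and write $\eta_t$ for $N\eta_t$. All vector norms are now Euclidean, and $\eta_t\le c/d$. We use subscripts for time and $\circ$ for entrywise products. Put
$$H=\sigma(XW^T)=\tfrac12XW^T+E,\qquad E=\tfrac12|XW^T|,\qquad S=\operatorname{sign}(XW^T).$$
Then $F_t=H_tv_t-H_0v_0$ and $r_t=F_t-\xi$. With $u_t=X^Tr_t$ and $g_t=H_t^Tr_t$, LinBP reads
$$W_{t+1}=W_t-\eta_tv_tu_t^T,\qquad v_{t+1}=v_t-\eta_tg_t .$$
Let $\Pi_t$ project onto the column space of $[X,H_t]$, which equals that of $[X,E_t]$.

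**Step 1: the initial network.** Write $w_j$ for the rows of $W_0$. With probability $1-o(1)$:

1. $\|X\|\le2$, $\|W_0\|\le C$, and $d/2\le\|x_i\|^2\le2d$ for all $i$.
2. $\sum_i(x_i^Tu)^4\le C(N+d^2)$ for all unit vectors $u$.
3. $\#\{j:|w_j^Tx_i|\le\tau\}\le C(n\tau+\log d)$ for all $i$ and all $\tau>0$.
4. $\|S_0\|^2\le CN$.
5. $\sigma_{\min}([X,E_0])\ge c$.

Item 1 is standard. Item 2 follows from Chevet's inequality for the $\ell_2\to\ell_4$ norm and Gaussian concentration. For item 3, each event has probability at most $C\tau$ given $x_i$. Apply Chernoff's bound with a union over $i$ and dyadic $\tau\in[1/n,1]$.

For item 4, condition on $W_0$. The rows of $S_0$ are independent, have squared norm $n$, and have second-moment matrix $\frac2\pi\arcsin(W_0W_0^T)$, taken entrywise. This is a convex combination of entrywise powers of the correlation matrix $W_0W_0^T$. Each power has norm at most $\|W_0\|^2$ by Schur's inequality. The matrix Chernoff bound gives $\|S_0\|^2\le C(N+n\log n)\le C'N$.

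For item 5, let $\psi(x)=a^Tx+\frac12\sum_jb_j|w_j^Tx|$. The fourth Hermite coefficient of $|\cdot|$ is nonzero. Keeping the components of degrees one and four gives
$$\mathbb E\psi^2\ge\|a\|^2+c\sum_{j,k}b_jb_k(w_j^Tw_k)^4\ge c'(\|a\|^2+\|b\|^2).$$
The last step is Gershgorin's theorem, since $\max_{j\ne k}|w_j^Tw_k|\le C\sqrt{(\log d)/d}$ with high probability. Moreover, $\psi$ is $C\|(a,b)\|$-Lipschitz, so its sub-Gaussian norm is at most $C(\mathbb E\psi^2)^{1/2}$.

After whitening, the feature vectors $(x_i,\frac12|W_0x_i|)$ are therefore independent, isotropic, and $C$-sub-Gaussian. An $N\times M$ matrix with such rows has least singular value at least $\sqrt N-C\sqrt M-s$ with probability $1-2e^{-cs^2}$ [20, Theorem 5.39]. Item 5 follows because $N/M\to\infty$.

**Step 2: nearby networks.** Let $\mathcal B_\delta$ be the set where $\|W-W_0\|_F\le\delta$ and $\|v-v_0\|\le\delta$, with $\delta$ below a small constant. On this set $\|E-E_0\|\le\delta$ and $\|W\|\le C$. Hence
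$$\sigma_{\min}([X,E])\ge c,\qquad \sigma_{\min}([X,H])\ge c,\qquad \|H\|^2\le Cd .\tag{5}$$
In particular, the projections at any two points of $\mathcal B_\delta$ satisfy $\|\Pi-\Pi'\|\le C\|E-E'\|$.

If $S_{ij}\ne(S_0)_{ij}$, then either $|w_j^Tx_i|\le\tau$ or this pre-activation has moved by more than $\tau$. For fixed $i$, the latter happens for at most $2d\delta^2/\tau^2$ indices. Take $\tau=\delta^{2/3}$ in item 3. Each row of $S$ then differs from that of $S_0$ in at most $\varphi n$ places, where
$$\varphi=C\big(\delta^{2/3}+(\log d)/d\big).$$

**Step 3: LinBP barely changes the span of the units.** We claim that if two consecutive iterates lie in $\mathcal B_\delta$, then
$$\|E_{t+1}-E_t\|\le\omega\,\eta_t\|u_t\|,\qquad \omega=C\big(\delta^{1/3}+d^{-1/4}+(d/N)^{1/4}\big).\tag{6}$$
For a unit vector $b$, the vector $(E_{t+1}-E_t)b$ is the average, along the segment from $W_t$ to $W_{t+1}$, of
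$$-\tfrac12\eta_t\,\big(S(v_t\circ b)\big)\circ(Xu_t).$$
Decompose
$$S(v_t\circ b)=S\big((v_t-v_0)\circ b\big)+(S-S_0)(v_0\circ b)+\zeta,\qquad \zeta=S_0(v_0\circ b).$$
By Cauchy–Schwarz, the first two terms have entries bounded by $\delta$ and $2\sqrt\varphi$. For the third, $\|\zeta\|_\infty\le1$ and $\|\zeta\|^2\le CN/n$, so $\sum_i\zeta_i^4\le CN/n$. Item 2 gives
$$\|\zeta\circ Xu_t\|^2\le\frac1N\Big(\sum_i\zeta_i^4\Big)^{1/2}\Big(\sum_i(x_i^Tu_t)^4\Big)^{1/2}\le C\Big(\frac1d+\frac dN\Big)^{1/2}\|u_t\|^2 .$$
This proves Eq. (6).

**Step 4: part (a).** Put $\rho_t=\|\Pi_tr_t\|$. Then $\rho_0=\rho$, $\|u_t\|\le2\rho_t$, and $\|g_t\|\le C\sqrt d\,\rho_t$. We prove by induction that the iterates lie in $\mathcal B_{C_1\rho}$ and that
$$\rho_t\le\rho\prod_{s<t}(1-c_1\eta_s),\qquad \|F_t-\Pi_0\xi\|\le\rho_t+C\omega\rho,\tag{7}$$
where $\omega$ is evaluated at $\delta=(C_1+1)\rho$. The other constants below do not depend on $C_1$, provided $\delta$ and $\omega$ are small. We therefore fix $C_1$ first, and then take $\rho$ small and $d$ large.

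Assume the claim up to time $t$. The next step moves each layer by at most $\rho$, so it stays in $\mathcal B_\delta$. We have the exact identity
$$r_{t+1}=(I-\eta_tK_t)r_t+(E_{t+1}-E_t)v_{t+1},\qquad K_t=H_tH_t^T+\tfrac12(v_t^Tv_{t+1})XX^T .$$
Here $v_t^Tv_{t+1}\in[1/2,2]$. By Eq. (5), $K_t$ is positive semidefinite, has the same range as $\Pi_t$, and has its nonzero eigenvalues in $[2c_1,Cd]$. In particular $\|r_{t+1}\|\le C$. Using Eq. (6),
$$\rho_{t+1}\le\|\Pi_tr_{t+1}\|+\|\Pi_{t+1}-\Pi_t\|\,\|r_{t+1}\|\le(1-2c_1\eta_t+C\omega\eta_t)\rho_t\le(1-c_1\eta_t)\rho_t .$$
Telescoping gives $\sum_{s\le t}\eta_s\rho_s\le\rho/c_1$. Consequently,
$$\|W_{t+1}-W_0\|_F\le C\rho,\qquad \|E_{t+1}-E_0\|+\|\Pi_{t+1}-\Pi_0\|\le C\omega\rho .$$

Since $I-\Pi_{t+1}$ annihilates $X$ and $E_{t+1}$,
$$F_{t+1}=\Pi_{t+1}r_{t+1}+\Pi_{t+1}\xi+(I-\Pi_{t+1})(E_{t+1}-E_0)v_0 .$$
This gives the second bound in Eq. (7), and hence $\|F_{t+1}\|\le3\rho$. Finally,
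$$H_{t+1}(v_{t+1}-v_0)=F_{t+1}-(H_{t+1}-H_0)v_0,$$
so Eq. (5) yields $\|v_{t+1}-v_0\|\le C\rho$. The induction closes for $C_1\ge C$, and Eq. (7) proves (a).

**Step 5: part (b).** We use the minimum-eigenvalue theorem of [7] in the following case. Suppose the $x_i$ are uniform on the sphere of radius $\sqrt d$, the $w_j$ are uniform on the unit sphere, $d<N\le d^2/(\log d)^C$, and $N\le nd/(\log nd)^C$. Then the matrix with entries
$$\frac{x_i^Tx_k}{nd}\sum_j\sigma'(w_j^Tx_i)\sigma'(w_j^Tx_k)$$
has least eigenvalue $1/4+o(1)$ in probability.

Let $J$ be the Jacobian of $Hv$ with respect to $W$. Rescaling the inputs and using item 1 gives $\|J_0^Tr\|\ge c\sqrt{d/N}\|r\|$ for all $r$. On $\mathcal B_\delta$, Step 2 gives
$$\|(J-J_0)^Tr\|^2\le8(\delta^2+\varphi)\|r\|^2 .$$
Take $\delta=C_2\|\xi\|\sqrt{N/d}$. The hypotheses of (b) then ensure $\|(J-J_0)^Tr\|\le\frac15\|J_0^Tr\|$.

A BP step inside $\mathcal B_\delta$ satisfies $r_{t+1}=r_t-\eta_tH_tg_t-\eta_t\bar JJ_t^Tr_t$. Here $\bar J$ averages $J$ over the segment from $W_t$ to $W_{t+1}$, with output weights $v_{t+1}$. Set $\gamma_t^2=\|g_t\|^2+\|J_0^Tr_t\|^2$. Since $\langle\bar J^Tr_t,J_t^Tr_t\rangle\ge\frac12\|J_0^Tr_t\|^2$,
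$$\|r_{t+1}\|^2\le\|r_t\|^2-\eta_t\gamma_t^2+Cd\eta_t^2\gamma_t^2\le\|r_t\|^2-\tfrac12\eta_t\gamma_t^2 .$$
This gives the stated rate. It also bounds the length of the step by
$$2\eta_t\gamma_t\le C\sqrt{N/d}\,(\|r_t\|-\|r_{t+1}\|).$$
For large $C_2$, the total length is thus at most $\delta/2$. A single step has length at most $\|\xi\|\le\delta/2$, so by induction the iterates never leave $\mathcal B_\delta$. ∎

**The two targets of Section 3.2.** For random signs, $N\rho^2/\tau^2$ has mean $M$ and variance at most $2M$.

For the four-neuron teacher, $\|\xi\|^2\to2(1-2/\pi)<1$. The teacher is uncorrelated with $x$. By the Hermite expansion, its inner product with $|w_j^Tx|$ is $O(w_{j1}^2+w_{j2}^2)$. Hence $\mathbb E\|[X,E_0]^T\xi\|^2=O(1/d+d/N)$, and item 5 gives $\rho\to0$ in probability.

## Appendix D: Proof of Theorem 3

Both algorithms have the form $\theta\leftarrow\theta-\eta\tilde J(\theta)^Tr$. For BP, $\tilde J$ is the Jacobian $J$ of the predictions. It suffices to find a point $\theta^\star$, with nonzero pre-activations, at which $\tilde J=J$ has rank $N$.

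Indeed, let $\lambda=\lambda_{\min}(JJ^T)>0$ at $\theta^\star$ and $\eta\le\|J\|^{-2}$. In a small ball around $\theta^\star$, a step multiplies $r$ by a matrix within $\eta\lambda/2$ of $I-\eta JJ^T$. The residual contracts by $1-\eta\lambda/2$, and the total movement is $O(\|r^{(0)}\|)$. All pairs $(y,\theta^{(0)})$ near $((f_{\theta^\star}(x_i))_i,\theta^\star)$ therefore converge linearly.

Choose $u$ with $u^Tx_i>0$ for all $i$. No two inputs are parallel, so for a generic $w$ the ratios $s_i=w^Tx_i/u^Tx_i$ are distinct. Order the inputs so that $s_1<\dots<s_N$, and put $\phi_\tau(x)=\sigma(w^Tx-\tau u^Tx)$.

**(a)** Let the first neuron of layer 1 compute $u^Tx$. Let the first neuron of each later layer, and the output, copy the first neuron of the preceding layer. There remain $M-L-d$ hidden neurons.

Assign them thresholds $\tau_1<\tau_2<\cdots$, layer by layer, all different from the $s_i$. Require $s_{d+k-1}<\tau_k<s_{d+k}$ for $k\le N-d$. The neuron with threshold $\tau$ is to compute $\phi_\tau$. This is immediate in layer 1. In a later layer, take a threshold $\tau'<\tau$ from the preceding layer and use
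$$\phi_\tau(x)=\sigma\big(\phi_{\tau'}(x)-(\tau-\tau')u^Tx\big)\qquad(u^Tx>0).$$
No pre-activation vanishes on the inputs.

In every hidden layer, the backward vector is $e_1$ for both BP and LinBP, because the first neurons are always active. Hence $\tilde J=J$, and the columns of this matrix include the values of all $M$ units. The first $\min(d,N)$ inputs are linearly independent. The function $\phi_{\tau_k}$ vanishes at $x_i$ for $i<d+k$ and is positive at $x_{d+k}$. This triangular structure gives rank $N$.

**(b)** Divide the ordered inputs into consecutive groups of size $d$, the last possibly smaller. Let neuron $k$ of layer 1 compute a function $\phi_\tau$ that is active exactly on groups $k,k+1,\dots$, with $\tau$ different from every $s_i$. Any remaining neurons duplicate neuron 1. Set all later weights equal to $1$, so that all later pre-activations are positive. The Jacobian with respect to $W_1$ contains a block triangular matrix whose diagonal blocks are positive multiples of the input matrices of the groups. It has rank $N$. ∎

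## Appendix E: Proof of Theorem 4

Write $f_\theta(x)=v_1\sigma(w_1^Tx)+v_2\sigma(w_2^Tx)$. The point $z_0$ given by $w_1=y^+$, $w_2=-y^-$, and $v=(1,1)$ is an interpolator. The Jacobian $J$ has rank $6$ there, so the nearby interpolators form a surface $Z\subset\mathbb R^8$. Put $\nu=y^+\times y^-$, so that $\nu_1\neq0$. Let $\Phi$ be one epoch.

**Step 1: the linear part.** Let $H\in\mathbb R^{6\times5}$ list the values of the five units at $z_0$. The kernel of $H^T$ is spanned by $(\nu,\nu)$. Exactly one hidden neuron is active on each input, which gives $J\tilde J^T=HH^T=:K$. If $Q_1,Q_2$ are the coordinate projections onto the mini-batches, then
$$J\,D\Phi(z_0)=TJ,\qquad T=(I-\eta KQ_2)(I-\eta KQ_1).$$
The matrix $(I-T)/\eta$ has rank at most $5$ and tends to $K$ as $\eta\to0$. For small $\eta$, the matrix $T$ thus has five eigenvalues inside the unit disc and a simple eigenvalue $1$. The eigenvector for $1$ tends to a multiple of $(\nu,\nu)$, so its first entry is nonzero.

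Since $D\Phi(z_0)$ is the identity on $\ker J=T_{z_0}Z$, it has five stable eigenvalues and the eigenvalue $1$ with multiplicity three. By Lemma 1, this eigenvalue is semisimple and the stable subspace is $\mathcal D(z_0)$. The same holds at nearby $z\in Z$.

Choose a smooth field $e(z)\in\ker(D\Phi(z)-I)\setminus T_zZ$. Use local coordinates $\theta=z+se(z)+b$, with $b\in\mathcal D(z)$ expressed in a smooth frame. With $\epsilon=|s|+\|b\|$, one epoch is
$$z'=z+O(\epsilon^2),\qquad b'=A(z)b+O(\epsilon^2),\qquad s'=s-c(z)s^2+O(\epsilon\|b\|+|s|^3),\tag{8}$$
where $\|A(z)\|\le\kappa<1$ in a suitable norm.

**Step 2: the quadratic coefficient is nonzero.** The functional $\ell(\delta\theta)=\nu^T(\delta w_1-\delta w_2)$ vanishes on $\mathcal D(z_0)$. It also vanishes on $T_{z_0}Z$, where $\delta w_1$ is parallel to $y^+$ and $\delta w_2$ is parallel to $y^-$. It is therefore a nonzero multiple of $ds$ at $z_0$.

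Start from $\theta=z_0+se(z_0)$. The first step adds $v_ja$ to $w_j$ and $\gamma$ to $v$, where
$$a=-\eta r_1e_1,\qquad \gamma=-\eta r_1(w_{11},0),\qquad r_1=s\,(Je(z_0))_1+O(s^2).$$
The second step adds $(v_j+\gamma_j)a'$ to $w_j$, for some $a'=O(s)$. Since $\Phi(\theta)-\theta=O(s^2)$, we have $a+a'=O(s^2)$. Also $v_1-v_2=O(s)$. Hence
$$\ell(\Phi(\theta)-\theta)=(v_1-v_2)\nu^T(a+a')+\gamma_1\nu^Ta'=-\eta^2y_1^+\nu_1\,(Je(z_0))_1^2\,s^2+O(s^3).$$
The vector $Je(z_0)$ is the fixed eigenvector of $T$, so its first entry is nonzero. Thus $c(z_0)\ne0$. Replacing $e$ by $-e$ if necessary, we may assume $c>0$ near $z_0$.

**Step 3: convergence.** Choose $R$ large and then $\bar s$ small. By Eq. (8), the open conditions $0<s<\bar s$ and $\|b\|<Rs^2$ are preserved while $z$ stays near $z_0$. Under them,
$$s'=s-(c(z)+O(s))s^2 .$$
Thus $s_t=\Theta(1/t)$ and $\sum_{k\ge t}s_k^2=O(s_t)$. It follows that $z_t$ stays near $z_0$ if it starts close enough, and that it converges with error $O(1/t)$. The distance to the limit is therefore $\Theta(1/t)$ at the ends of epochs. The same holds between them, because each step is a local diffeomorphism that fixes the limit. ∎
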